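\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{asum}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{nota}{Notation}
\newtheorem{algo}{Algorithm}
\newtheorem{exam}{Example}

\begin{document}

\title{Farsighted Collusion Under Threats: Pure Equilibria of Efficiency-Adjusted Deferred Acceptance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proposers in the Stable Marriage Problem who collude without making threats reach the farsighted stable matching. In school choice it is known as the outcome of efficiency-adjusted deferred acceptance (EADAM) with full consent. Digulescu observed that a false preference list can act as a profitable threat, and asked what happens once threats are allowed. We study the game in which proposers declare their lists. We assume strict preferences, complete information, pure strategies, passive acceptors and the option of staying single.

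Suppose first that every acceptor has one seat. For every Pareto efficient rule that improves on Gale-Shapley, we characterize the assignments a coalition can force. The top trading cycles matching is then always a strong equilibrium outcome, and no other matching can be a strictly strong one.

Our main result is that a single acceptor with three seats can destroy all efficient equilibria. We give an instance with 13 proposers in which every pure Nash equilibrium of EADAM is Pareto inefficient and is upset by a coalition of two. This holds even if every acceptor finds every proposer acceptable. By contrast, Gale-Shapley itself is known always to have an efficient equilibrium. Finally, with at most three seats per acceptor, it is NP-hard to decide whether EADAM has an efficient pure equilibrium, and also whether it has a strong one.
\end{abstract}

\section{Introduction}
The algorithm of Gale and Shapley \cite{gs} can produce a matching which the boys (proposers) could improve by trading partners. Digulescu \cite{dig} describes how farsighted boys recover this loss. A boy who has no hope of improving withdraws his failed proposals, and the algorithm is run again on the others. The final result is Pareto efficient for the boys.

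That analysis excludes threats. As \cite{dig} shows by example, a boy can gain by declaring that he would fall back on a girl he does not really want. The paper closes by asking what happens when this is permitted, and what a boy or a group of boys can obtain by it.

We take up these questions in the game where every boy declares a list and the farsighted stable matching of the declared lists is carried out. The purpose of the collusion is efficiency, so the central issue is whether an efficient outcome survives in \emph{some} equilibrium. It always does when each girl takes one boy. It need not when a girl, like a school, has several seats.

\subsection{Prior work}
The matching of \cite{dig} is the boy-optimal element of Wako's von Neumann-Morgenstern stable set \cite{wako}. It is also the outcome of Kesten's EADAM \cite{kesten} when everyone consents; see Bando \cite{bando}, Tang and Yu \cite{ty}, and Faenza and Zhang \cite{fz}. Ehlers and Morrill \cite{em} and Reny \cite{reny} reach the same matching from fairness axioms. Threats are explored by examples and an exhaustive search in \cite{dig16}.

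No efficient rule that improves on Gale-Shapley is strategy-proof \cite{kesten,apr}. Two equilibrium results are closest to ours. Dur and Morrill \cite{dm} show that no rule which Pareto improves on Gale-Shapley for the submitted lists also does so in equilibrium. This leaves open whether such a rule has an \emph{efficient} equilibrium. Bando \cite{bando} shows, for arbitrary numbers of seats, that the game induced by Gale-Shapley itself has a strictly strong equilibrium whose outcome is the EADAM matching. A different game, in which girls manipulate Gale-Shapley, has NP-hard strong equilibrium problems \cite{sdt}.

Top trading cycles comes from \cite{ss}, and we use the priority version of \cite{as}. It differs from Huang's method \cite{huang}, in which boys trade their Gale-Shapley partners. Section III is related to two earlier results. Takamiya \cite{tak} links strictly strong equilibria to the strong core in markets with fixed endowments. Atay, Mauleon and Vannetelbosch \cite{amv} show that the top trading cycles matching is a farsighted stable set. The idea of occupying a seat where one has top priority, in order to exchange it, is present in their work too.

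\subsection{Overview of this paper}
Section III treats one seat per girl and applies to every efficient rule that improves on Gale-Shapley. Theorem 1 determines which assignments a group of boys can force. Theorem 2 gives an efficient strong equilibrium in which each boy makes at most one threat.

Section IV contains the main result, Theorem 3. For the rule of \cite{dig}, one girl with three seats can make every pure equilibrium inefficient. Section V uses this instance to prove NP-hardness when girls have at most three seats (Theorem 4).

\subsection{Motivation}
EADAM is proposed for school choice, where schools have many seats, as a remedy for the inefficiency of Gale-Shapley \cite{kesten,chk}. Theorem 3 and Bando's theorem together show that the remedy can have the opposite effect. On our instance the inefficient rule has an efficient pure equilibrium, and the efficient rule has none.

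\section{Preliminaries}
An instance has finitely many boys and girls. Each girl has some number of seats and a strict list of the boys she accepts. Each boy has a strict \emph{true list} of girls, and prefers staying single to any girl not on it. Lists are written best first. A girl who does not accept a boy is deleted from any list of his.

A boy \emph{envies} a girl if he lists her above his partner, or lists her and is single. A matching uses only listed pairs. It is \emph{stable} if every envied girl is filled with boys she prefers to all who envy her. It is \emph{efficient} if no matching makes some boy better off and no boy worse off.

\subsection{Assumptions}
\begin{asum}
Girls are not players. Their lists and seats are fixed. The instance is common knowledge, and a boy cares only about his own partner.
\end{asum}

\begin{asum}
Each boy declares an arbitrary list of girls, possibly empty. A rule maps the profile $Q$ of declared lists to a matching. Strategies are pure.
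\end{asum}

A profile is a \emph{Nash equilibrium} if no boy gains by changing his list. It is \emph{strong} if no coalition can make all its members better off. It is \emph{strictly strong} if no coalition can make one member better off and none worse off; this is the kind of stability sought in \cite{dig}. Gains, and the efficiency of an equilibrium, are measured by the true lists.

\subsection{Conventions}
We use three standard facts about the Gale-Shapley algorithm \cite{gs,gi}. Its set of proposals does not depend on their order. Its outcome is the best stable matching for every boy. Deleting a boy can only shrink the set of proposals made by the others.

\begin{defi}
An \emph{improvement rule} returns a matching which, for the declared lists, is efficient and gives every boy at least his Gale-Shapley partner.
\end{defi}

Every improvement rule has a Nash equilibrium. Let each boy list only his partner in some stable matching of the true lists. A girl whom a deviator prefers is then filled with boys who outrank him and who keep her.

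Huang's method is an improvement rule. So is the following one, which is EADAM with full consent in the form of \cite{ty}. With one seat per girl it yields the matching of \cite{dig} (see \cite{bando}).

\begin{algo}[the farsighted rule]
\end{algo}
\begin{algorithmic}[1]
\STATE Run Gale-Shapley on the remaining boys and girls.
\STATE Remove every single boy. Remove every girl whom no boy in Step 1 envies, together with her partners. These assignments are final.
\STATE If some boy remains, go to Step 1.
\end{algorithmic}

Each round removes a boy. Indeed, if nobody is single, the girl who received the last proposal has rejected nobody.

\begin{nota}
For a profile $Q$, let $\eta_r$ be the matching of round $r$, extended by the assignments already made final. We write $\nu=\eta_1$, and $\mu$ for the outcome. The words \emph{proposes} and \emph{rejects} always refer to the first round.
\end{nota}

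\begin{lemm}
Algorithm 1 has the following properties.
\begin{itemize}
\item[(a)] From round to round no boy moves down his list. The set of single boys and the number of boys at each girl stay fixed. A boy who moves to a girl had been rejected by her, and she ranks him below all her partners of the previous round. The outcome is efficient for $Q$.
\item[(b)] Suppose boy $i$ lists $g$ first but ends with $k\ne g$. Then in the round of his removal, $g$ is filled with remaining boys whom she prefers to $i$, and none of them envies $k$.
\item[(c)] Suppose $g$ has a free seat in $\nu$. After any one boy changes his list, $g$ rejects nobody.
\item[(d)] Consider a new profile in which the boys of a set $A$ keep their lists. Suppose that in it a boy $i\in A$ can be rejected by $\nu(i)$ only if she has one seat, and only in favor of a boy of $A$. Then the boys of $A$ propose only to girls to whom they propose under $Q$.
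\item[(e)] Suppose a boy who is single in $\nu$ changes his list. In the new first round, no other boy $i$ gets a girl he lists above $\mu(i)$.
\end{itemize}
\end{lemm}

\begin{IEEEproof}
We start with a remark. Let a matching be at least as good for all boys as a stable matching $\eta$. Boys move only to girls who are full in $\eta$, so no girl's count rises. No matched boy becomes single. Hence the counts and the set of single boys are those of $\eta$.

(a), (b). The restriction of $\eta_r$ to the next round's instance is stable. Boy-optimality and the remark give the claims about moves. A girl whom $i$ lists above his final partner is envied in every round in which $i$ takes part. She is therefore full, and is removed later than $i$. With stability this gives (b). For efficiency, suppose there is a Pareto improvement, and take a gainer who is removed last. Some partner of his new girl must move, and so gain. That boy is removed later, a contradiction.

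(c). Run Gale-Shapley without the deviator first. Then $g$ still has a free seat. Adding him starts a single chain of rejections, which stops if it reaches $g$.

(d). Consider the first time some $i\in A$ is rejected by $\nu(i)$, in favor of $i'\in A$. So far $i'$ has made only proposals that he makes under $Q$. So $\nu(i)$ receives his proposal under $Q$ as well, and cannot end with $i$. Hence no such rejection occurs.

(e). Let $\nu^\circ$ be the Gale-Shapley matching without the deviator. It is at least as good as $\nu$ for everyone. By the remark, it agrees with $\nu$ on the single boys and on the girls unenvied in $\nu$. It therefore restricts to a stable matching of the second round's instance, so $\mu$ is at least as good as $\nu^\circ$. Adding the deviator back helps nobody else.
\end{IEEEproof}

\section{WITH ONE SEAT PER GIRL, THREATS SUSTAIN TOP TRADING CYCLES}
Fix any improvement rule. A useful threat is a girl whom the boy can hold and whom his accomplices want.

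\begin{lemm}
Let $\sigma$ and $e$ be bijections from a set $C$ of boys to a set $F$ of one-seat girls. Suppose each $i\in C$ begins his list with $\sigma(i),e(i)$, written once if they are equal. Suppose each $g\in F$ ranks $e^{-1}(g)$ at least as high as $\sigma^{-1}(g)$, and above every boy outside $C$ who lists her. Then every $i\in C$ gets $\sigma(i)$.
\end{lemm}

\begin{IEEEproof}
Consider the first time some $i\in C$ is rejected by $e(i)$. The boy she prefers is not outside $C$. So he is the boy of $C$ who lists her first, contrary to the hypothesis. Hence Gale-Shapley gives each $i\in C$ either $\sigma(i)$ or $e(i)$, and so does the rule. The boys of $C$ thus occupy all of $F$, and efficiency forces $\sigma$.
\end{IEEEproof}

A coalition \emph{forces} an assignment of its members if some choice of their lists yields it whatever the other boys declare.

\begin{theo}
Let every girl have one seat. Let $\sigma$ assign distinct girls, who accept them, to the boys of $C\subseteq S$, and leave $S\setminus C$ single. Under any improvement rule, $S$ forces $\sigma$ if and only if there is a bijection $e:C\to\sigma(C)$ such that every $g\in\sigma(C)$ ranks $e^{-1}(g)$ at least as high as $\sigma^{-1}(g)$ and above all boys outside $S$.
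\end{theo}

\begin{IEEEproof}
Given $e$, let the boys of $S\setminus C$ list nothing and apply Lemma 2.

Conversely, suppose $S$ forces $\sigma$, and let every outsider list exactly the girls of $\sigma(C)$. All boys outside $C$ end single, so they are single in the Gale-Shapley matching $\nu$. Each $i\in C$ lists $\sigma(i)$ at least as high as $\nu(i)$, so stability requires $\sigma(i)$ to be matched in $\nu$. Hence $\nu$ maps $C$ onto $\sigma(C)$. By stability, $e=\nu|_C$ has the required properties.
\end{IEEEproof}

The condition does not depend on the rule, and is checked by one bipartite matching computation.

The \emph{top trading cycles matching} $\tau$ is built from the true lists \cite{as}. If some boy has no remaining girl on his list, he leaves single. Otherwise each boy points to his best remaining girl, each of these girls points to her best remaining boy, and one cycle leaves. A boy $i$ on it receives the girl $\tau(i)$ he points to. Let $e(i)$ be the girl on the cycle who points to him. Let $C_1,C_2,\dots$ be the groups of boys in order of leaving.

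We use the following criterion here and in Section V.

\begin{lemm}
Let the outcome of $Q$ give each boy a girl on his true list or leave him single. Suppose the boys are divided into ordered groups with this property: each girl whom a boy truly prefers to his outcome is filled by boys of earlier groups whenever those groups keep their lists. Then $Q$ is an efficient strong equilibrium.
\end{lemm}

\begin{IEEEproof}
A member of a deviating coalition who lies in its earliest group cannot gain. For efficiency, take a gainer from the earliest group that has one in a Pareto improvement. All earlier boys keep their girls, so his new girl has no seat for him.
\end{IEEEproof}

\begin{theo}
Let every girl have one seat, and fix any improvement rule.
\begin{itemize}
\item[(i)] Let each boy list $\tau(i),e(i)$, or nothing if $\tau$ leaves him single. This is an efficient strong equilibrium with outcome $\tau$.
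\item[(ii)] For every outcome $\mu\ne\tau$, some coalition forces an assignment that is better than $\mu$ for one member and worse for none. So every strictly strong equilibrium has outcome $\tau$.
\end{itemize}
\end{theo}

\begin{IEEEproof}
The girl $e(i)$ prefers $i$ to all other boys of his own and later groups. By Lemma 2, the stated lists let $S_l=C_1\cup\dots\cup C_l$ force $\tau$ on its members, for every $l$. A boy truly prefers to $\tau(i)$ only girls who left earlier. Lemma 3 now gives (i).

For (ii), let $C_l$ be the first group on which $\mu$ and $\tau$ differ. The girls who left earlier have the same partners in both. So every boy of $C_l$ likes $\tau$ at least as much as $\mu$, and one likes it more. The coalition $S_l$ is as required.
\end{IEEEproof}

\begin{coro}
Take $n$ boys and $n$ one-seat girls with independent, uniformly random, complete true lists. With probability tending to one, $\tau$ gives some boy less than his Gale-Shapley partner. In that event, the farsighted stable matching of the true lists is not a strictly strong equilibrium outcome of any improvement rule.
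\end{coro}

\begin{IEEEproof}
With independent uniform lists for the girls, $\tau$ is distributed as the outcome of random serial dictatorship \cite{ps}. The last dictator's rank is uniform on $\{1,\dots,n\}$, so with probability tending to one some boy has rank above $\sqrt n$ in $\tau$. With probability tending to one, all Gale-Shapley ranks are $O(\log^2 n)$ \cite{pittel}. Apply Theorem 2(ii).
\end{IEEEproof}

A strictly strong equilibrium need not exist.

\begin{exam}
Boys $1,2,3,4$ want only $f,g,h,h$ respectively. The girls' lists are $f:2,4,1,3$, then $g:1,2,3,4$, and $h:1,3,4,2$. Here $\tau$ is $1{-}f$, $2{-}g$, $3{-}h$. By Theorem 1, with $e(1)=h$, $e(2)=g$, $e(4)=f$, the coalition $\{1,2,4\}$ forces $1{-}f$, $2{-}g$, $4{-}h$. So the only candidate left by Theorem 2(ii) fails.
\end{exam}

\section{ONE GIRL WITH THREE SEATS CAN MAKE EVERY PURE EQUILIBRIUM INEFFICIENT}
From now on the rule is Algorithm 1. The threats of Theorem 2 work because each one displaces the next boy on a cycle. A girl with a free seat can absorb a threat and break the cycle.

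In the instances below, each girl's list begins with a displayed list of \emph{regulars}. Any other boys are \emph{strangers} to her. They follow the regulars in any order, and any of them may be omitted. A boy's true list contains only girls of whom he is a regular. He may still declare any list.

\begin{exam}
There are 13 boys and 9 girls. Girl $t$ has three seats and the others have one.

\noindent True lists of the boys:
\[
\begin{array}{|l|l||l|l|}
\hline
a_0&g_0,k_0,g_1&c_1&k_1,g_1,t\\ \hline
a_1&g_1,k_1,g_2&c_2&k_2,g_2\\ \hline
a_2&g_2,k_2,t&c_3&k_3,g_3\\ \hline
a_3&g_3,k_3,k_0,g_0&w&g_0,t\\ \hline
b_j\ (0\le j\le3)&g_j&d&t,g_3\\ \hline
\end{array}
\]
Regulars of the girls:
\[
\begin{array}{|l|l||l|l|}
\hline
g_0&a_3,w,b_0,a_0&k_0&b_0,a_0,a_3\\ \hline
g_1&a_0,c_1,b_1,a_1&k_1&b_1,a_1,c_1\\ \hline
g_2&a_1,c_2,b_2,a_2&k_2&b_2,a_2,c_2\\ \hline
g_3&d,c_3,b_3,a_3&k_3&b_3,a_3,c_3\\ \hline
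t&w,c_1,a_2,d&&\\ \hline
\end{array}
\]
\end{exam}

\begin{theo}
In every pure Nash equilibrium of Algorithm 1 on Example 2, two boys truly prefer each other's partners. They can obtain the exchange by changing their two lists. Hence no pure equilibrium is efficient, and none is strong. This holds however the strangers are ranked, in particular when every girl accepts every boy.
\end{theo}

Put $c_0=a_3$, and call $a_j,b_j,c_j,g_j,k_j$ \emph{cell $j$}. The cell is \emph{stuck} if both $\nu$ and $\mu$ give $g_j$ to $c_j$ and $k_j$ to $a_j$. We shall show that every equilibrium has a stuck cell.

The idea is that cells 1, 2 and 3 act as inverters. If the boy at the top of $g_j$'s list takes her, then $a_j$ stays in the cell, at $k_j$. If that boy stays away, then $a_j$ and $c_j$ wish to trade. Boy $b_j$ captures this trade by threatening at $k_j$, and $a_j$ is pushed out. The three inverters form a loop through $t$ and cell 0, which has no consistent state. The main work is to exclude threats that run around the whole loop.

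We first record three facts about any Nash equilibrium $Q$ of an instance of this kind.
\begin{itemize}
\item[(E1)] \emph{No girl holds a stranger in any round.} A boy can list nothing, so he ends single or with a girl on his true list. By Lemma 1(a), a stranger can be replaced only by a stranger.
\item[(E2)] \emph{If $g$ would not reject $i$ when he lists only her, then $\mu(i)$ is truly at least as good as $g$.} By Lemma 1(c), this applies whenever $g$ accepts $i$ and has a free seat.
\item[(E3)] \emph{If $g$ does not reject $i$ under $Q$, then $i$ does not envy $g$ in $\mu$. If moreover $\mu(i)=g$, he holds her in every round.} This follows from Lemma 1(a).
\end{itemize}

For use in Section V, we allow Example 2 to be part of a larger instance.

\begin{lemm}
Let an instance of this kind contain Example 2, except that $g_3$ may have extra regulars at the top of her list. Let $Q$ be a Nash equilibrium. Suppose the extra regulars do not propose to $g_3$ under $Q$, or after any change in the lists of the 13 boys. Then some cell is stuck.
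\end{lemm}

\begin{IEEEproof}
The extra regulars neither hold nor envy $g_3$ in any profile below, so we ignore them. Each of $a_0,a_1,a_2,a_3,c_1,w,d$ is never rejected by the last girl on his true list. By (E2), none of them is single. Assume that no cell is stuck.

\textit{Step 1: if $\mu(b_j)\ne g_j$, then $\mu(a_j)\in\{g_j,k_j\}$.} Boy $b_j$ is single, so by (E3) he does not list $k_j$. Thus $k_j$ cannot reject $a_j$ as long as $b_j$ keeps his list. Apply (E2).

Call a cell $j\in\{1,2,3\}$ \emph{shielded} if the first displayed regular of $g_j$ does not propose to her under $Q$, nor after a deviation by $b_j$ alone or by $c_j$ alone. Step 1 gives a sufficient condition, for $j\in\{0,1\}$:
\begin{itemize}
\item[$(*)$] If $b_j$ is single, and $a_j$ lists $k_j$ without listing $g_{j+1}$ above her, then cell $j+1$ is shielded.
\end{itemize}
By (E3), the condition on $a_j$ holds whenever $\mu(a_j)=k_j$.

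\textit{Step 2: in a shielded cell, $\mu(b_j)=g_j$ and $\mu(c_j)=k_j$.} By (E2), $\mu(c_j)\in\{k_j,g_j\}$. If $\mu(c_j)=g_j$, Step 1 gives $\mu(a_j)=k_j$, and by (E3) the cell is stuck. So $\mu(c_j)=k_j$, and $c_j$ does not list $g_j$ above $k_j$.

Let $b_j$ declare $g_j,k_j$. He is matched, since $k_j$ never rejects him. Suppose he ends with $k_j$. By Lemma 1(b) and shielding, in the round of his removal $c_j$ holds $g_j$ and does not envy $k_j$. This is impossible. So $b_j$ can obtain $g_j$, and in equilibrium he has her.

\textit{Step 3: if cell 1 is shielded, then $t$ has a free seat and $\mu(d)=t$.} By Step 2, $b_1$ and $c_1$ hold $g_1$ and $k_1$. Hence $\mu(a_1)=g_2$, and Step 1 gives $\mu(a_2)=k_2$. So $t$ holds at most $w$ and $d$. Apply (E2) to $d$.

\textit{Step 4: $w$ holds $t$ in every round.} By (E3) it suffices to exclude $\mu(w)=g_0$. In that case $b_0$ is single and $\mu(a_0)=k_0$, so cell 1 is shielded by $(*)$. By Step 3, $t$ has a free seat and $\mu(d)=t$. Boy $d$ does not list $g_3$ above $t$, by (E3). By Lemma 1(c), no deviation of one boy makes $t$ reject him. So cell 3 is shielded, and $b_3,c_3$ hold $g_3,k_3$. All four girls on the true list of $a_3$ are now held by others, a contradiction.

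\textit{Step 5: $\mu(a_3)\in\{g_3,k_3\}$.} If $\mu(a_3)=g_0$, Step 1 gives $\mu(a_0)=k_0$, and by (E3) cell 0 is stuck.

Suppose $\mu(a_3)=k_0$. By (E3), $a_3$ does not list $g_0$ above $k_0$. By Step 1, $\mu(b_3)=g_3$, so $\mu(d)=t$. Girl $g_0$ is not vacant, since $w$ would take her. Two cases remain.

Suppose $b_0$ holds $g_0$. Then $\mu(a_0)=g_1$. So $b_1$ is single, $\mu(a_1)=k_1$ and $\mu(c_1)=t$. Cell 2 is shielded by $(*)$, and Step 2 gives $\mu(a_2)=t$. Thus $t$ holds $w,d,c_1,a_2$, one boy too many.

Suppose $a_0$ holds $g_0$, so that $b_0$ is single. If $w$ lists only $g_0$, she must reject him, so in that profile $a_3$ proposes to her. Before this, $k_0$ rejects $a_3$. She does so in favor of $a_0$, because $b_0$ does not list her. Hence $a_0$ lists $k_0$, and does not list $g_1$ above her, since $g_1$ never rejects him. By $(*)$ and Step 3, $t$ has a free seat.

Now let $b_0$ declare $g_0,k_0$. By Lemma 1(e), and since $t$ never rejects $w$, boy $w$ is at $t$ in the new first round. By Lemma 1(c), nobody envies $t$ there. So $w$ is removed at once and never holds $g_0$. If $b_0$ ended with $k_0$, Lemma 1(b) would give a round in which $a_3$ holds $g_0$ without envying $k_0$. This is impossible. So $b_0$ gains $g_0$, a contradiction.

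\textit{Step 6: $\nu(a_3)=g_0$.} Boy $a_3$ is the last regular of $k_0$. By (E1) and Lemma 1(a), if he held her in some round he would never leave. By Step 5, he therefore never holds her.

Suppose $\nu(a_3)\in\{g_3,k_3\}$, and let $w$ list only $g_0$. Then $t$ cannot reject $d$, because she has three seats and $w$ is absent. So Lemma 1(d) applies to $A=\{a_3,b_3,c_3,d\}$. Boy $a_3$ does not propose to $g_0$ under $Q$, since she would keep him. Hence he does not do so now, and $w$ gains $g_0$, a contradiction.

\textit{Step 7: $w$ has a profitable deviation.} Let $r\ge2$ be the first round under $Q$ in which $a_3$ does not hold $g_0$. In round $r$ he moves to $g_3$ or $k_3$. The number of boys at these two girls is fixed, and $b_3,c_3$ are regulars nowhere else. So $d$ moves from $g_3$ to $t$ in the same round. It follows that $d$ envies $t$ in every earlier round, so $w$ is still present in round $r$. Likewise, the boy who replaces $a_3$ envies $g_0$ in every earlier round.

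Let $Q'$ be the profile in which $w$ puts $g_0$ first and keeps the rest of his list in order. Suppose he does not get $g_0$ under $Q'$. We claim that all rounds before $r$ are the same under $Q$ and $Q'$.

Assume that round $l<r$ starts from the same instance, and let $\eta'_l$ be its matching under $Q'$. In that instance $\eta_l$ is stable for $Q'$, because $g_0$ holds $a_3$. Also $\eta'_l$ is stable for $Q$, because it does not give $g_0$ to $w$. Boy-optimality gives $\eta'_l=\eta_l$. The same boys and girls are then removed, since $g_0$ is envied under both profiles. This proves the claim.

So round $r$ starts from the same instance under both profiles. Define a matching $\zeta$ of it. The boys $a_3,b_3,c_3,d$, where present, get their partners in $\eta_r$. Boy $w$ gets $g_0$. All others keep their partners in $\eta_{r-1}$. This is feasible, as $w$ replaces $a_3$ at $g_0$ and $d$ replaces $w$ at $t$.

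We check that $\zeta$ is stable for $Q'$. No boy is worse off than in $\eta_{r-1}$, so only a girl whose partners have changed can violate stability. Each such girl is filled with regulars.
\begin{itemize}
\item Girl $g_0$ prefers only $a_3$ to $w$, and $a_3$ has moved up from her.
\item Girl $t$ prefers only $w,c_1,a_2$ to $d$. She never rejects them, so they do not envy her.
\item Girls $g_3,k_3$ and all their regulars have the same partners as in the stable matching $\eta_r$.
\end{itemize}
By boy-optimality, round $r$ under $Q'$ gives $g_0$ to $w$ after all. So $w$ gains by deviating, and $Q$ is not an equilibrium.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem 3]
By Lemma 4 some cell $j$ is stuck. Boys $a_j$ and $c_j$ truly prefer each other's partners. Let $a_j$ declare $g_j,k_j$ and let $c_j$ declare $k_j,g_j$. The matching $\nu$ remains stable, because $g_j$ prefers $c_j$ and $k_j$ prefers $a_j$. Hence both boys are matched in the new outcome, to these two girls. Efficiency for the declared lists gives each his first entry.
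\end{IEEEproof}

Lemma 4 applies to each copy in a union of copies of Example 2. So there are arbitrarily large instances in which every pure equilibrium admits a Pareto improvement that benefits $2/13$ of the boys.

The obstruction disappears if boys may rank individual seats, and the rule treats the seats of a girl as one-seat girls with the same list. Break each boy's indifference among her seats in a fixed order, and use the profile of Theorem 2(i). Every seat of a girl he truly prefers is secured by earlier groups. Lemma 3 then gives an efficient strong equilibrium.

\section{DECIDING WHETHER AN EFFICIENT PURE EQUILIBRIUM EXISTS IS NP-HARD}

\begin{theo}
For Algorithm 1, it is NP-hard to distinguish instances that have an efficient strong equilibrium from instances that have neither an efficient pure equilibrium nor a strong one. This holds when every girl accepts every boy, every girl has one or three seats, and true lists have at most four entries.
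\end{theo}

\begin{IEEEproof}
We reduce from satisfiability of formulas in which each variable occurs twice positively and once negatively. This case is NP-hard by a standard argument (compare \cite{tovey}). Give each occurrence in a 3-CNF formula its own variable, join the copies by a cycle of implications, and negate variables where needed.

\textit{Construction.} For each variable take the following six boys and four one-seat girls.
\[
\begin{array}{|l|l||l|l|}
\hline
\text{boy}&\text{true list}&\text{girl}&\text{regulars}\\ \hline
m&q',q&q&m,p,v\\ \hline
p&q,s',s&q'&v,m\\ \hline
v&q,u_v&s&p,x,o\\ \hline
x&s,u_x&s'&o,y,p\\ \hline
y&s',u_y&&\\ \hline
o&s&&\\ \hline
\end{array}
\]
Boy $v$ stands for the negative occurrence, and $x,y$ for the positive ones. For each clause take a copy of Example 2.

For each occurrence $i\in\{v,x,y\}$, add a one-seat girl $u_i$ and a boy $f_i$, its \emph{messenger}. The regulars of $u_i$ are $i,f_i$, in this order. The true list of $f_i$ is $u_i$, followed by the girl $g_3$ of the clause containing that occurrence. The messengers of a clause are extra regulars at the top of the list of its $g_3$, in any order. All strangers are appended to all the girls' lists.

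\textit{Unsatisfiable formulas.} Let $Q$ be a Nash equilibrium. Call a variable false if $\nu(p)=q$, and true otherwise. We show that $\nu(i)\ne u_i$ for every false occurrence $i$.

By (E2), neither $q$ nor $q'$ is vacant, since they are the first choices of $p$ and $m$. If the variable is true, then $v$ holds one of them in $\nu$, as required.

Suppose the variable is false, and let $x$ list only $s$. Lemma 1(d) applies to $\{m,p,v\}$, since $u_v$ never rejects $v$. So $p$ proposes to $s$ neither under $Q$ nor after this deviation. By (E2) and (E3), $\nu(x)=\mu(x)=s$. Thus $o$ is single and does not list $s'$. By (E2) and (E3) again, $\nu(y)=s'$.

For a false occurrence $i$, girl $u_i$ is not vacant, by (E2) for $f_i$. Hence $\nu(f_i)=u_i$.

Some clause has only false occurrences. None of its messengers holds its $g_3$ in $\nu$. As they are at the top of her list, none of them proposes to her. Apply Lemma 1(d) to the set of all variable boys and all messengers. It shows that the same is true after any change in the lists of the 13 boys of that clause. By Lemma 4, the clause has a stuck cell. As in the proof of Theorem 3, $Q$ is neither efficient nor strong.

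\textit{Satisfiable formulas.} Fix a satisfying assignment. We give a profile together with an ordering into groups. Declared lists appear in parentheses. Braces mark groups of two, and every other boy is a group by himself.

First come the variables. A true variable uses
\[
\{m(q',q),\,v(q,q')\},\ \{p(s',s),\,o(s,s')\},\ x(u_x),\ y(u_y).
\]
A false variable uses
\[
m(q'),\ p(q),\ v(u_v),\ x(s),\ o(),\ y(s').
\]
Next come the messengers $f_i$ of false occurrences, each listing only $u_i$. Then come the other messengers of each clause, in the order of its $g_3$. There is at least one. The first lists only $g_3$, and the rest list nothing. Last, each clause uses
\begin{gather*}
b_3(),\ a_3(k_3),\ c_3(),\ w(g_0),\ b_0(),\ a_0(k_0),\\
\{b_1(g_1,k_1),\,c_1(k_1,g_1)\},\\
a_1(g_2),\ b_2(),\ a_2(k_2),\ c_2(),\ d(t).
\end{gather*}

The first entries are distinct, so every boy with a nonempty list gets his first entry. The tables show that each girl whom a boy truly prefers is listed by an earlier group. That girl is never $t$, nor the $q'$ of a false variable.

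Consider any other group with nonempty lists. Let $\sigma(i)$ and $e(i)$ be the first and last entries of $i$. By the tables, every boy whom $e(i)$ prefers to $i$ is in an earlier group and does not list her. By Lemma 2, the group keeps its girls whenever it and the earlier groups keep their lists. By Lemma 3, the profile is an efficient strong equilibrium.
\end{IEEEproof}

\section{Conclusion}
With one seat per girl, threats leave room for an efficient agreement. The top trading cycles matching is a strong equilibrium outcome of every improvement rule, and it is the only candidate for a strictly strong one. With a single three-seat girl, the farsighted rule can lose all its efficient pure equilibria. With several such girls, recognizing this is NP-hard.

Three questions remain open here. We do not know whether two seats suffice for Theorem 3 when every girl accepts every boy. Theorems 3 and 4 are specific to Algorithm 1, and some other improvement rule might have an efficient equilibrium for all numbers of seats. Finally, we have not treated mixed equilibria.

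\end{document}
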